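\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\FO}{\ensuremath{\mathrm{FO}^2}}
\newcommand{\FOBD}{\ensuremath{\mathrm{FO}^2_{\mathrm{BD}}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pre}{\varphi_{\mathit{pre}}}
\newcommand{\post}{\varphi_{\mathit{post}}}
\newcommand{\att}{\mathit{att}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\kw}[1]{\mathtt{#1}}

\title{A short decidability proof for two-variable contracts\\ of loop-free scripts with embedded SmpSQL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Itzhaky et al.\ showed that the validity of Hoare triples over finite databases is decidable for their loop-free script language SmpSL. Here every table has at most two columns of unbounded sort, and specifications are written in two-variable logic with bounded domains. Their proof relies on the decidability of two-variable logic. We give a short proof of their theorem which relies on no earlier decidability result. Its core is that one element can be deleted from any sufficiently large finite model of a two-variable sentence, because another element can take over its duties as a witness. The two elements are found by counting: quadratically many pairs have equal types, and only linearly many pairs are obstructed. The argument applies directly to sentences with equality, constants and relations of any arity. It needs no Scott normal form, no kings and no cyclic assignment of witnesses.
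\end{abstract}

\section{Introduction}

A typical web application keeps its data in relational tables and changes them through small scripts that issue SQL commands. The correctness of such a script can be stated as a contract, or Hoare triple: if the database satisfies a precondition when the script starts, then it satisfies a postcondition when the script ends. For arbitrary first-order contracts this is undecidable by Trakhtenbrot's theorem, even if the script changes nothing.

Itzhaky, Kotek, Rinetzky, Sagiv, Tamir, Veith and Zuleger~\cite{IKR} found a useful decidable case. It consists of an SQL fragment SmpSQL over tables with at most two unbounded columns, a loop-free script language SmpSL, and a specification logic \FOBD, in which all variables but two range over fixed finite domains. Their main theorem says that the validity of such triples over finite databases is decidable. They prove it by computing weakest preconditions, translating these into the two-variable fragment \FO, and citing the decidability of finite satisfiability for \FO~\cite{Mortimer,GKV}.

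Most of the difficulty lies in that citation. The standard proof, due to Gr\"adel, Kolaitis and Vardi~\cite{GKV}, first passes to Scott normal form. It sets aside the \emph{kings}, which are the elements whose type occurs only once, together with a \emph{court} of their witnesses. It then builds a new model from the court and three blocks of fresh elements, which supply witnesses to one another cyclically. The later combinatorial proofs in~\cite{MaTan,Meng} also normalize the sentence and rebuild whole classes of elements; see Section~\ref{se:discussion}.

A counterexample to a contract is finite to begin with. So there is no need to design a small model: it is enough to remove \emph{one} element from a large one. This turns out to be much easier.

\paragraph*{Main contributions}
\begin{enumerate}
\item We show that any finite model of an \FO{} sentence above an explicit exponential size can be shrunk by one element (Proposition~\ref{prop:delete}). The proof consists of one count, one definition and one induction on subformulas.
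\item We obtain a self-contained proof of the decidability theorem of~\cite{IKR}, for all of SmpSL and \FOBD{} (Theorem~\ref{th:main}). The only other ingredient is a routine transcription of the semantics of the commands. No weakest precondition calculus is used, tables are not split, and constants are not eliminated.
\end{enumerate}

\section{Running Example}\label{se:example}

The following example, in the spirit of the firewall in~\cite{IKR}, shows the idea. The proofs do not depend on it. A table $L$ records links between devices. Every device must have an outgoing link, and no link may run in both directions:
\[
\Inv(L)\;=\;\forall x\,\exists y\,L(x,y)\;\land\;\forall x\,\forall y\,\neg\bigl(L(x,y)\land L(y,x)\bigr).
\]
The script $\kw{INSERT}\ (p,q)\ \kw{INTO}\ L$ does not preserve this invariant. If $L'$ denotes the table after the insertion, the violating runs are the finite models of
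\[
\Inv(L)\;\land\;\forall x\,\forall y\,\bigl(L'(x,y)\leftrightarrow L(x,y)\lor(x=p\land y=q)\bigr)\;\land\;\neg\Inv(L').
\]
In one such model, $L$ is the cycle $0\to1\to\cdots\to9\to0$ and $(p,q)=(1,0)$.

Let us delete the device $v=5$. Then $u=4$ loses its witness for $\exists y\,L(x,y)$. To repair this, we pick a device $w$ that looks like $v$, and overwrite the facts between $u$ and $w$ with those that held between $u$ and $v$. The choice $w=8$ works: it adds the link $4\to8$ to both tables and gives a smaller violating run. The choice $w=4$ fails because it creates a loop. The choice $w=3$ fails because it overwrites the link $3\to4$, which $3$ needs.

The failing choices are within two witness steps of $v$. We shall see that in every large finite model, the obstructed pairs $(v,w)$ are too few to exhaust the pairs that look alike.

\section{Verification of SmpSL Programs}\label{se:verification}

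We recall the definitions of~\cite{IKR}, describe runs by sentences, and prove the theorem. The proposition that bounds the size of a counterexample is proved in Section~\ref{se:FO2}.

\subsection{The SQL fragment SmpSQL}

We are given finitely many disjoint finite sets, the \emph{bounded domains}. Let $B$ be their union. A \emph{schema} consists of finitely many table names and constant names. The sort of each column is either a bounded domain or \emph{unbounded}, and each table has at most two unbounded columns.

A \emph{state} is a structure for the schema with universe $D\cup B$, where $D$ is a finite set disjoint from $B$. Entries of unbounded columns lie in $D$, and the other entries lie in the bounded domain of their column. (It will not matter whether $D$ is allowed to be empty.) Constants serve as inputs and program variables, and different constants may have the same value. We also let each $b\in B$ be a read-only constant that denotes itself.

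Queries $Q$ and conditions $C$ are given by the following grammar. Here $p$ is a constant, and the attributes of a condition are columns of the table to which it is applied.
\begin{align*}
Q&::=\kw{SELECT}\ \att_{i_1},\dots,\att_{i_j}\ \kw{FROM}\ R\ \kw{WHERE}\ C\\
C&::=\att_i=p\ \mid\ \att_{i_1},\dots,\att_{i_j}\ \kw{IN}\ Q\ \mid\ C\ \kw{AND}\ C\ \mid\ C\ \kw{OR}\ C\ \mid\ \kw{NOT}\ C
\end{align*}
Tables are modified by $\kw{INSERT}$, $\kw{DELETE}$ and $\kw{UPDATE}$, in the forms shown in Figure~\ref{fig:commands}. All of these have their usual meaning on sets of rows. Ill-sorted writes are excluded by assumption in~\cite{IKR}; for definiteness, we discard any ill-sorted row.

\subsection{The script language SmpSL}

The \emph{basic commands} are the three modifications above, the assignment $R=Q$ of a query result to a table with matching sorts, and $\bar d=\kw{CHOOSE}\ R$. The last command stores a nondeterministically chosen row of $R$ in the constants $\bar d$, and does nothing if $R$ is empty. Programs are built from basic commands by sequencing, $\kw{if}$--$\kw{else}$ and conditional $\kw{exit}$. A branching condition is a \emph{test} of the form $p=q$ or $R=\kw{empty}$, or the negation of one of these. No command changes the universe.

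A \emph{step} is a basic command or a test. As a step, a test can be taken only in a state where it holds, and it leaves that state unchanged. Fixing the outcome of each branching turns a program into a \emph{path}, that is, a sequence of steps that stops at an $\kw{exit}$ or at the end of the program. As there are no loops, a program has finitely many paths, and we can list them. The runs of the program are the runs of its paths.

\subsection{The specification logic and decidability of verification}

The logic \FO{} consists of the formulas built from atoms by $\neg$, $\land$, $\exists x$ and $\exists y$, with no variables other than $x$ and $y$. Equality, constants and relations of any arity are allowed. The other connectives and $\forall$ are abbreviations.

The logic \FOBD{} also has sort predicates, quantifiers restricted to a sort, and any number of further variables that range over bounded domains. Since the elements of $B$ have names, on states these are abbreviations as well. A quantifier over a bounded domain is a finite disjunction or conjunction of instances. Membership in a bounded domain is a disjunction of equalities, and membership in $D$ is non-membership in $B$. A quantifier over $D$ binds $x$ or $y$, and is relativized in the usual way. We may therefore read every \FOBD{} sentence as an \FO{} sentence.

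A triple $\{\pre\}\,P\,\{\post\}$ is \emph{valid} if every run of $P$ that starts in a state satisfying $\pre$ ends in a state satisfying $\post$. The two sentences may mention ghost tables and constants, which belong to the schema but do not occur in $P$.

To speak about two states with the same universe, we use primed copies of the table and constant names for the second state. The names of the elements of $B$ are not copied.

\begin{figure}[t]
\centering\small
\begin{tabular}{ll}
\toprule
Command & Formula $\rho(\bar z)$ for the new content of $R$\\
\midrule
$\kw{INSERT}\ \bar p\ \kw{INTO}\ R$ & $R(\bar z)\lor\bar z=\bar p$\\[3pt]
$\kw{DELETE\ FROM}\ R\ \kw{WHERE}\ C$ & $R(\bar z)\land\neg C(\bar z)$\\[3pt]
$\kw{UPDATE}\ R\ \kw{SET}\ \att_J=\bar p\ \kw{WHERE}\ C$ &
$\bigl(R(\bar z)\land\neg C(\bar z)\bigr)\lor\bigl(\bar z_J=\bar p\land\exists\bar z_J\,(R(\bar z)\land C(\bar z))\bigr)$\\[3pt]
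$R=Q$ & $Q(\bar z)$\\
\bottomrule
\end{tabular}
\caption{The commands that write to a table. $J$ lists the updated columns, and $\bar z_J$ is the corresponding part of $\bar z$.}\label{fig:commands}
\end{figure}

\begin{lemma}\label{lem:step}
For every step $\tau$ one can compute an \FOBD{} sentence $T_\tau$ which holds in a pair of states with the same universe if and only if $\tau$ can lead from the first to the second.
\end{lemma}

\begin{proof}
All variables in this proof are sorted, and $x,y$ range over $D$. A tuple of variables, possibly with repetitions, \emph{fits} a list of columns if the sorts agree and each unbounded position holds $x$ or $y$.

By induction on the grammar we define, for all fitting tuples $\bar z$, a formula $C(\bar z)$ saying that the row $\bar z$ satisfies $C$, and a formula $Q(\bar z)$ saying that $Q$ returns $\bar z$. The condition $\att_i=p$ becomes $z_i=p$, and Boolean operators become connectives. The condition $\att_{i_1},\dots,\att_{i_j}\ \kw{IN}\ Q$ becomes $Q(z_{i_1},\dots,z_{i_j})$, or false if the sorts disagree.

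For a query $Q$ with table $R$ and condition $C$, form a row $\bar r$ for $R$ as follows. Place the variables $\bar z$ in the selected columns, and fill the other columns with distinct variables $\bar t$ that have not been placed. Since $R$ has at most two unbounded columns, $x$ and $y$ suffice for these. Put
\[
Q(\bar z)\;=\;\exists\bar t\,\bigl(R(\bar r)\land C(\bar r)\bigr).
\]
If a column is selected more than once, place only the first of its variables, and equate the others to that one outside the quantifiers.

Now let $\bar z$ be a tuple of distinct variables that fits $R$. A command in Figure~\ref{fig:commands} is described by $\forall\bar z\,(R'(\bar z)\leftrightarrow\rho(\bar z))$. The command $\bar d=\kw{CHOOSE}\ R$ is described by\footnote{This follows the semantics stated in~\cite{IKR}. The weakest precondition rule in the arXiv version of that paper instead treats a choice from an empty table as having no run. For that reading, omit the second disjunct.}
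\[
R(\bar d')\;\lor\;\bigl(\bar d'=\bar d\land\neg\exists\bar z\,R(\bar z)\bigr).
\]
A test is described by $p=q$ or $\neg\exists\bar z\,R(\bar z)$, or by the negation of one of these. To obtain $T_\tau$, conjoin $\forall\bar z\,(S'(\bar z)\leftrightarrow S(\bar z))$, with distinct variables fitting $S$, for each table $S$ that $\tau$ does not assign. Likewise conjoin $p'=p$ for each constant $p$ that $\tau$ does not assign.
\end{proof}

\begin{theorem}[Itzhaky et al.~\cite{IKR}]\label{th:main}
There is an algorithm which, given a SmpSL program $P$ and \FOBD{} sentences $\pre$ and $\post$ over a schema with at most two unbounded columns per table, decides whether $\{\pre\}\,P\,\{\post\}$ is valid over finite states.
\end{theorem}

\begin{proof}
For each path $\tau_1,\dots,\tau_\ell$ of $P$, take copies $0,\dots,\ell$ of the schema and form
\[
\theta\;=\;\pre^{(0)}\;\land\;\bigwedge_{i=1}^{\ell}T_{\tau_i}^{(i-1,\,i)}\;\land\;\neg\post^{(\ell)},
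\]
where the superscripts indicate the copies used. A state of the combined schema is a sequence of $\ell+1$ states with a common universe. By Lemma~\ref{lem:step}, it satisfies $\theta$ exactly when it is a run of the path that violates the triple.

Read $\theta$ as an \FO{} sentence. If some state satisfies $\theta$, then by Proposition~\ref{prop:delete} below a smallest such state has at most $N$ elements, where $N$ is computed from $\theta$ and the combined schema. Up to renaming the elements of $D$, there are finitely many states with at most $N$ elements. Evaluate $\theta$ in all of them. The triple is valid if and only if no path yields a satisfying state.
\end{proof}

\section{\FO{} Reasoning}\label{se:FO2}

\begin{proposition}\label{prop:delete}
Let $\varphi$ be an \FO{} sentence with $s$ subformulas, over a vocabulary with $m$ constant names. Put $k=s+m+1$ and $N=2^{s+1}k^2$. If $\varphi$ has a finite model $\cA$ with $n>N$ elements, then it has a model $\cA'$ with $n-1$ elements. If $\cA$ is a state, then $\cA'$ can be taken to be a state.
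\end{proposition}

\begin{proof}
Let $A$ be the universe of $\cA$, and let $\Phi$ be the set of subformulas of $\varphi$. An element is \emph{named} if it is the value of a constant. We write $\cA\models\psi[a,b]$ if $\psi$ holds under $x\mapsto a$, $y\mapsto b$, whether or not these variables are free in $\psi$. The \emph{type} of $a\in A$ is the set $\{\psi\in\Phi:\cA\models\psi[a,a]\}$.

For each $a\in A$, fix a set $W(a)\subseteq A$ of at most $k$ \emph{witnesses} which contains
\begin{itemize}
\item $a$ itself and all named elements;
\item for each formula $\exists y\,\chi$ in the type of $a$, an element $e$ with $\cA\models\chi[a,e]$;
\item for each formula $\exists x\,\chi$ in the type of $a$, an element $e$ with $\cA\models\chi[e,a]$.
\end{itemize}

\medskip\noindent\textbf{Choosing two elements.}
We claim that there are $v,w\in A$ of the same type such that, for all $u\in A$,
\begin{equation}\label{eq:free}
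v\in W(u)\quad\Longrightarrow\quad w\notin W(u)\ \text{ and }\ u\notin W(w).
\end{equation}
A pair $(v,w)$ violating~\eqref{eq:free} is obtained either by choosing $u$ and then $v,w\in W(u)$, or by choosing $w$, then $u\in W(w)$, and then $v\in W(u)$. So there are at most $2nk^2$ such pairs. On the other hand, there are at most $2^s$ types. If they have $n_1,n_2,\dots$ elements, then by Cauchy--Schwarz the number of pairs in $A^2$ with equal types is $\sum_i n_i^2\ge n^2/2^s>2nk^2$. This proves the claim.

Fix such $v$ and $w$, and let $U=\{u\in A: v\in W(u)\}$. Note that $v\in U$. By~\eqref{eq:free}, the set $W(w)$ is disjoint from $U$. Hence $w$ and all named elements lie outside $U$, and in particular differ from $v$. Also $w\notin W(v)$ by~\eqref{eq:free}, so $w$ is not named.

\medskip\noindent\textbf{Deleting $v$.}
Let $A'=A\setminus\{v\}$. For a tuple $\bar a$ over $A'$, put
\[
\bar a^*=\begin{cases}
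\bar a\text{ with every $w$ replaced by $v$}&\text{if $\bar a$ contains an element of $U$,}\\
\bar a&\text{otherwise.}
\end{cases}
\]
Let $\cA'$ have universe $A'$, the same constants as $\cA$, and the relations
\[
R^{\cA'}=\{\bar a:\bar a^*\in R^{\cA}\}.
\]
Thus $w$ plays the part of $v$ towards the elements of $U$. If $\cA$ is a state, then the unnamed elements $v$ and $w$ both lie in $D$. So $*$ preserves sorts, and $\cA'$ is a state.

The only pairs moved by $*$ are $(u,w)\mapsto(u,v)$ and $(w,u)\mapsto(v,u)$, for $u\in U\setminus\{v\}$. In particular, $*$ preserves the type of each coordinate. If $\psi\in\Phi$ has at most one free variable, then these types determine its truth value in $\cA$, and therefore
\begin{equation}\label{eq:unary}
\cA\models\psi[(a,b)^*]\iff\cA\models\psi[a,b]\qquad(a,b\in A').
\end{equation}

\medskip\noindent\textbf{Preserving truth.}
We show by induction that, for all $\psi\in\Phi$ and $a,b\in A'$,
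\begin{equation}\label{eq:truth}
\cA'\models\psi[a,b]\iff\cA\models\psi[(a,b)^*].
\end{equation}
For the sentence $\psi=\varphi$ this gives $\cA'\models\varphi$, as required.

If an atom has at most one variable, then the values of its arguments cannot include both $w$ and an element of $U$, as these would be two distinct unnamed elements. So it has the same truth value in $\cA'$ as in $\cA$, and~\eqref{eq:unary} applies. For a relational atom with both variables, \eqref{eq:truth} is the definition of $\cA'$, because no named element lies in $U\cup\{w\}$. For $x=y$ and $y=x$, note that $*$ moves only pairs of distinct elements, and sends them to pairs of distinct elements. The cases of $\neg$ and $\land$ are immediate.

Let $\psi=\exists y\,\chi$; the case of $\exists x\,\chi$ is symmetric. The value of $y$ is irrelevant to $\psi$, so we write $\psi[a]$. By~\eqref{eq:unary}, it suffices to show that $\cA'\models\psi[a]$ if and only if $\cA\models\psi[a]$.

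Suppose that $\cA'\models\chi[a,e]$ for some $e\in A'$. By induction $\cA\models\chi[(a,e)^*]$. Hence $\cA\models\psi[(a,e)^*]$, and~\eqref{eq:unary} gives $\cA\models\psi[a]$.

Conversely, suppose that $\cA\models\psi[a]$, and take $e\in W(a)$ with $\cA\models\chi[a,e]$.
\begin{itemize}
\item If $e=v$, then $a\in U$, so $(a,w)^*=(a,e)$. By induction $\cA'\models\chi[a,w]$.
\item If $e\ne v$, then $(a,e)^*=(a,e)$. Indeed, as $e\in W(a)$, condition~\eqref{eq:free} prevents $(a,e)$ from being $(u,w)$ or $(w,u)$ with $u\in U$. By induction $\cA'\models\chi[a,e]$.
\end{itemize}
In both cases $\cA'\models\psi[a]$.
\end{proof}

\section{Discussion}\label{se:discussion}

\paragraph*{Related work.}
The languages and Theorem~\ref{th:main} are due to Itzhaky et al.~\cite{IKR}. The query translation in Lemma~\ref{lem:step} and the formulas in Figure~\ref{fig:commands} are essentially the ones in their weakest precondition rules. We use them path by path, with one copy of the schema for each state, as is customary in symbolic execution~\cite{King} and bounded model checking~\cite{BMC}. In this form $\kw{CHOOSE}$ introduces only constants, so it cannot threaten the limit of two variables.

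The decidability of \FO{} goes back to Scott~\cite{Scott} without equality and to Mortimer~\cite{Mortimer} with equality. The exponential bound on models is due to Gr\"adel, Kolaitis and Vardi~\cite{GKV}, and Kiero\'nski and Otto~\cite{KO} extended it to the replacement of substructures. Ma and Tan~\cite{MaTan} gave a short proof in terms of coloured tournaments. It uses Scott normal form, kings, and the profiles of elements towards the kings. It colours edges in three separate stages, one of which uses three cyclically arranged blocks. Probabilistic constructions in the style of Gurevich and Shelah~\cite{GS} offer another route. Fiuk~\cite{Fiuk} treats in this way the triguarded fragment without equality, which extends equality-free \FO. Theorem~\ref{th:main}, however, allows equality in specifications.

The closest statement to Proposition~\ref{prop:delete} that we know is Proposition~2 of Meng et al.~\cite{Meng}. For a sentence in Scott normal form with $r$ existential conjuncts, they reduce the number of elements of one type in a finite model to $\max\{r(r+1),2r+1\}$. They remove the whole class and build a new one, with separate arguments for the witnesses needed outside the class and inside it.

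Two ingredients of our proof are well known. Copying the facts about one pair of elements to another pair with the same types is the basic operation of~\cite{GKV}, and Pratt-Hartmann~\cite{PH} uses it to redirect witnesses inside a given model. Taking types to be sets of subformulas, and proving preservation by induction, comes from filtration in modal logic~\cite{BRV}. What we have not found in earlier work is condition~\eqref{eq:free} with its counting proof, and the resulting deletion of a single element. This condition replaces the case distinctions of the earlier constructions. A king is never deleted, simply because $v$ and $w$ are distinct and have the same type. No scheme for assigning witnesses is needed, because all chosen witnesses other than $v$ stay where they are.

\paragraph*{Conclusion.}
The decidability of \FOBD{} contracts for SmpSL follows from the semantics of the commands and a comparison of $n^2/2^s$ with $2nk^2$. The count uses the finiteness of the given model. It therefore does not show, as~\cite{Mortimer,GKV} do, that an \FO{} sentence with an infinite model also has a finite one. Theorem~\ref{th:main} does not need that fact, since states are finite. Our bound is singly exponential in the size of the \FO{} sentence, measured after the bounded quantifiers have been expanded. We claim no improvement on the bound of~\cite{GKV} or on the performance of the solver of~\cite{IKR}.

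\begin{thebibliography}{99}

\bibitem{BMC}
A.~Biere, A.~Cimatti, E.~Clarke and Y.~Zhu.
Symbolic model checking without BDDs.
In \emph{TACAS 1999}, LNCS 1579, pages 193--207.

\bibitem{BRV}
P.~Blackburn, M.~de~Rijke and Y.~Venema.
\emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{Fiuk}
O.~Fiuk.
Random models and the guarded fragment.
arXiv:2601.05247, 2026.

\bibitem{GKV}
E.~Gr\"adel, P.~G. Kolaitis and M.~Y. Vardi.
On the decision problem for two-variable first-order logic.
\emph{Bulletin of Symbolic Logic}, 3(1):53--69, 1997.

\bibitem{GS}
Y.~Gurevich and S.~Shelah.
Random models and the G\"odel case of the decision problem.
\emph{Journal of Symbolic Logic}, 48(4):1120--1124, 1983.

\bibitem{IKR}
S.~Itzhaky, T.~Kotek, N.~Rinetzky, M.~Sagiv, O.~Tamir, H.~Veith and F.~Zuleger.
On the automated verification of web applications with embedded SQL.
arXiv:1610.02101, 2016. Also in \emph{ICDT 2017}, LIPIcs, article~16.

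\bibitem{KO}
E.~Kiero\'nski and M.~Otto.
Small substructures and decidability issues for first-order logic with two variables.
In \emph{LICS 2005}.

\bibitem{King}
J.~C. King.
Symbolic execution and program testing.
\emph{Communications of the ACM}, 19(7):385--394, 1976.

\bibitem{MaTan}
Y.~Ma and T.~Tan.
A simple combinatorial proof for small model property of two-variable logic.
arXiv:1908.07239, 2019.

\bibitem{Meng}
Q.~Meng, J.~Pu, H.~Niu, Y.~Wang, Y.~Wang and O.~Ku\v{z}elka.
Model enumeration of two-variable logic with quadratic delay complexity.
arXiv:2505.19648, 2025.

\bibitem{Mortimer}
M.~Mortimer.
On languages with two variables.
\emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik}, 21:135--140, 1975.

\bibitem{PH}
I.~Pratt-Hartmann.
Data-complexity of the two-variable fragment with counting quantifiers.
arXiv:0806.1636, 2008.

\bibitem{Scott}
D.~Scott.
A decision method for validity of sentences in two variables.
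\emph{Journal of Symbolic Logic}, 27, 1962.

\end{thebibliography}

\end{document}
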